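# Rejection of Unshared Hypotheses in Memory-Aware Social Learning: An Obstacle Problem and an Arcsine Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social learning under partial information sharing, networked agents transmit their belief on one hypothesis at a time. With the *memory-aware* strategy of Cirillo, Bordignon, Matta, and Sayed, each agent reconstructs the missing entries in proportion to its own beliefs. We let the transmitted hypothesis be drawn at random at every round, and we ask how fast an agent rejects a hypothesis that is *never* transmitted. If the truth is transmitted with positive probability, however small, memory moves evidence about such hypotheses from agent to agent. We compute the resulting rejection rates exactly. In the main regime they solve an obstacle problem on the communication graph. They therefore depend on the agent, and on the topology beyond its Perron eigenvector. When several shared hypotheses tie as the closest rival of the truth, the rates may not exist at all, although the network is fixed and the data and topics are independent and identically distributed. Under a mild nondegeneracy assumption we give a necessary and sufficient condition for their existence. When it fails, the normalized log-beliefs oscillate forever and converge in distribution to a functional of Brownian motion, which in the simplest case has the arcsine law.

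## I. Introduction

Social learning describes how agents on a graph form *beliefs* about a finite set of *hypotheses*, using private data and the opinions of their neighbors. In the non-Bayesian formulation [1]–[3], each agent alternates between a local Bayesian update and a pooling step. With geometric pooling over a strongly connected network, the belief on a false hypothesis decays exponentially. The exponent, called the *rejection rate*, is deterministic and common to all agents, and it depends on the network only through the Perron eigenvector [2], [3].

These results require the exchange of whole belief vectors, whereas a conversation or a short message usually concerns one hypothesis. Bordignon, Matta, and Sayed [4] studied agents that transmit one fixed entry and spread the remaining mass uniformly. Cirillo, Bordignon, Matta, and Sayed [5] proposed to spread it according to the receiver's own beliefs. They found the limiting beliefs of this memory-aware strategy for a fixed transmitted hypothesis.

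The closest results on rates are due to Kayaalp, Bordignon, and Sayed [6], who introduced random *trending topics* together with a different filling rule, called bootstrapping. They proved that every false hypothesis transmitted with positive probability is rejected at the full-sharing rate. Rate bounds for a minimum-based pooling rule, with all hypotheses transmitted with positive probability, appear in [7]. Topology-dependent rate guarantees are known when the communication instants become geometrically sparse [8]. To our knowledge, no earlier work determines the rates of the hypotheses left out of a changing conversation.

For the memory-aware strategy this question has a particular meaning. A message about one hypothesis rescales the receiver's beliefs on all the others. The fate of an unshared hypothesis can thus depend on what is said about the shared ones.

In this work we determine that dependence. We first show that shared hypotheses are rejected at the full-sharing rate, and we find the exponent with which the belief on the truth tends to one (Theorem 1). We then show that the rates of the unshared hypotheses solve a discrete obstacle problem (Theorem 2). Finally, we characterize when these rates fail to exist and identify the limit law that replaces them (Theorem 3).

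Scala, Carpentiero, Matta, and Sayed [9] have pointed out that rejection rates do not measure decision quality, since raising the beliefs to a power inflates them at will. We use the rates to describe opinions. In particular, they govern how each agent *ranks* the alternatives to the truth, which no power transformation alters. Section VII shows that these rankings can split a network permanently, or reverse infinitely often.

**Notation.** Dropping the agent index $k$ gives a column vector in $\mathbb R^K$. Inequalities and logarithms of vectors are entrywise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm. We write $\mathbb I\{\cdot\}$ for an indicator and $\Rightarrow$ for convergence in distribution.

## II. Partial Information Sharing with Random Topics

There are $K$ agents and a set $\Theta$ of $H\ge2$ hypotheses, containing the true one $\theta_0$. Agent $k$ has likelihoods $L_k(\cdot|\theta)$, and at time $i$ it observes $\xi_{k,i}\sim L_k(\cdot|\theta_0)$. The vectors $\xi_i$ are independent and identically distributed (iid) over time, with arbitrary dependence across agents. Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$, and the matrix $A=[a_{\ell k}]$ satisfies $\mathbf 1^\top A=\mathbf 1^\top$.

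As in [6], at time $i$ all agents discuss one topic $\tau_i\in\Theta$. The topics are iid and independent of the data. We put $p_\theta=\mathbb P[\tau_i=\theta]$ and $p_0=p_{\theta_0}$. The false hypotheses split into the *shared* and the *unshared* ones:
$$
\mathcal S=\{\theta\ne\theta_0:p_\theta>0\},\qquad \mathcal U=\{\theta\ne\theta_0:p_\theta=0\}.
$$

Agent $k$ updates its belief $\mu_{k,i}$ by
$$
\psi_{k,i}(\theta)\propto L_k(\xi_{k,i}|\theta)\,\mu_{k,i-1}(\theta),\qquad
\mu_{k,i}(\theta)\propto\prod_{\ell=1}^K\big[\widehat\psi_{\ell k,i}(\theta)\big]^{a_{\ell k}}. \tag{1}
$$
Here $\widehat\psi_{\ell k,i}$ is the belief vector that agent $k$ attributes to agent $\ell$ after receiving the single number $\psi_{\ell,i}(\tau_i)$.

### A. Filling Strategies

The **memory-aware strategy** of [5] is
$$
\widehat\psi_{\ell k,i}(\theta)=
\begin{cases}
\psi_{\ell,i}(\tau_i), & \theta=\tau_i,\\[4pt]
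\dfrac{\psi_{k,i}(\theta)}{1-\psi_{k,i}(\tau_i)}\big(1-\psi_{\ell,i}(\tau_i)\big), & \theta\ne\tau_i.
\end{cases} \tag{2}
$$
The setting of [5] is recovered when one topic has probability one. The **bootstrapping strategy** of [6] is
$$
\widehat\psi_{\ell k,i}(\theta)\propto
\begin{cases}
\psi_{\ell,i}(\tau_i), & \theta=\tau_i,\\
\psi_{k,i}(\theta), & \theta\ne\tau_i.
\end{cases} \tag{3}
$$
Unless stated otherwise, the agents use (2). Our object of study is
$$
R_{k,i}(\theta)=-\frac1i\log\mu_{k,i}(\theta),
$$
whose almost-sure limit, if there is one, is the rejection rate of $\theta$ at agent $k$.

## III. Assumptions

The first four assumptions are the usual ones.

**Assumption 1 (Strongly Connected Network).** The matrix $A$ is irreducible and has a positive diagonal entry.

Hence $A$ is primitive. Let $v>0$ be its Perron eigenvector, with $Av=v$ and $\mathbf 1^\top v=1$. A bar denotes the network average, $\bar z=v^\top z$. We write
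$$
P=A^\top,\qquad G=I-P.
$$
The graph Laplacian $G$ satisfies $G\mathbf 1=0$ and $v^\top G=0$, and its range is $\{z:\bar z=0\}$.

**Assumption 2 (Finite Divergences).** At each agent, the Kullback–Leibler divergence between any two likelihoods is finite.

The log-likelihood ratios are then integrable, and we set
$$
x_{k,i}(\theta)=\log\frac{L_k(\xi_{k,i}|\theta_0)}{L_k(\xi_{k,i}|\theta)},\qquad d_k(\theta)=\mathbb E\,x_{k,i}(\theta)\ge0.
$$

**Assumption 3 (Positive Initial Beliefs).** The initial beliefs are deterministic and have positive entries.

**Assumption 4 (Global Identifiability).** For every $\theta\ne\theta_0$ we have $\bar d(\theta)>0$.

With the convention $\min\emptyset=+\infty$, define
$$
d^\star=\min_{\theta\in\mathcal S}\bar d(\theta),\qquad
\Sigma=\{\sigma\in\mathcal S:\bar d(\sigma)=d^\star\},\qquad
g_k=\min_{\theta\in\mathcal U}d_k(\theta). \tag{4}
$$
We call the elements of $\Sigma$ the *runners-up*. They are the shared hypotheses that the network finds hardest to reject. The number $g_k$ is the rate at which agent $k$ alone would reject the whole set $\mathcal U$.

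The last assumption is needed only when $|\Sigma|\ge2$.

**Assumption 5 (Nondegenerate Ties).** The variables $\bar x_1(\sigma)$, $\sigma\in\Sigma$, have finite variance, and none of them is almost surely equal to a convex combination of the others.

For data that are independent across agents, the second requirement says only that any two runners-up have different likelihoods at some agent. Indeed, suppose $\bar x_1(\sigma)=\sum_{\sigma'\neq\sigma}\lambda_{\sigma'}\bar x_1(\sigma')$ with convex weights. The independent variables $\Delta_k=x_{k,1}(\sigma)-\sum_{\sigma'}\lambda_{\sigma'}x_{k,1}(\sigma')$ satisfy $\bar\Delta=0$, so each is constant. Hölder's inequality gives $e^{\Delta_k}=\int\prod_{\sigma'}L_k(\cdot|\sigma')^{\lambda_{\sigma'}}\le1$. Equality must then hold for every $k$, which forces the likelihoods involved to coincide.

## IV. Main Theorems

We begin with the rates that have a closed form.

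**Theorem 1 (Rates in Closed Form).** *Let Assumptions 1–4 hold. The following limits hold almost surely for every agent $k$.*

- **(a) Shared hypotheses.** *For $\theta\in\mathcal S$, we have $R_{k,i}(\theta)\to\bar d(\theta)$.*
- **(b) Unshared hypotheses, truth never transmitted.** *If $p_0=0$, then $R_{k,i}(\theta)\to d_k(\theta)$ for $\theta\in\mathcal U$.*
- **(c) True hypothesis.** *If $p_0>0$, then*
$$
-\frac1i\log\big(1-\mu_{k,i}(\theta_0)\big)\to\min\{d^\star,\bar g\}. \tag{5}
$$
- **(d) Unshared hypotheses as the bottleneck.** *If $p_0>0$ and $\bar g\le d^\star$, then $R_{k,i}(\theta)\to d_k(\theta)-g_k+\bar g$ for $\theta\in\mathcal U$.*

*Proof.* See Appendix B. ∎

Parts (b) and (c) show a discontinuity at $p_0=0$. If the truth is never transmitted, each agent must reject $\mathcal U$ with its own data. If it is transmitted at any positive frequency, each agent rejects $\mathcal U$ at rate at least $\min\{d^\star,\bar g\}$, even when $g_k=0$. The exponent (5) is positive exactly when some agent can distinguish all of $\mathcal U$ from $\theta_0$. For $p_0=1$, this agrees with the condition for full confidence found in [5].

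The remaining regime, which is our main subject, is
$$
p_0>0,\qquad d^\star<\bar g<\infty. \tag{6}
$$
Here the truth and its closest rival are discussed, while some less plausible hypotheses are left out. For $\sigma\in\Sigma$ and $\theta\in\mathcal U$, define the vectors
$$
q(\sigma)=g-d^\star\mathbf 1+\frac{p_0}{p_0+p_\sigma}\big(d^\star\mathbf 1-d(\sigma)\big),\qquad
f(\theta)=d(\theta)-g+d^\star\mathbf 1. \tag{7}
$$
Note that $\bar q(\sigma)=\bar g-d^\star>0$. The *obstacle problem* for $\sigma$ asks for $y,w\in\mathbb R^K$ such that
$$
y=q(\sigma)+Gw,\qquad y\ge0,\qquad w\ge0,\qquad y_kw_k=0\ \text{ for all }k. \tag{8}
$$
By Lemma 5 it has a unique solution, which we denote by $y(\sigma),w(\sigma)$.

**Theorem 2 (Rates with a Unique Runner-Up).** *Let Assumptions 1–4 and (6) hold, and let $\Sigma=\{\sigma\}$. Almost surely, for every agent $k$ and every $\theta\in\mathcal U$,*
$$
R_{k,i}(\theta)\to f_k(\theta)+y_k(\sigma). \tag{9}
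$$
*Moreover, almost surely,*
$$
\frac1i\sum_{j=1}^i\log\frac{1-\psi_{k,j}(\theta_0)}{\psi_{k,j}(\sigma)}\to\Big(\frac1{p_0}+\frac1{p_\sigma}\Big)w_k(\sigma). \tag{10}
$$

*Proof.* See Appendix C. ∎

The network average of (9) is $\bar d(\theta)$. Memory thus redistributes a fixed total rate among the agents. It does so through two mechanisms.

The first is *leakage*. To keep up with the network on $\sigma$, agent $k$ needs a correction of $d^\star-d_k(\sigma)$ per round. When $\sigma$ is the only serious alternative, a message about $\theta_0$ is in effect a message about $\sigma$. A fraction $p_0/(p_0+p_\sigma)$ of the correction therefore arrives while $\theta_0$ is the topic. Rule (2) applies that fraction to all false hypotheses, including the unshared ones. This explains the last term of $q(\sigma)$. If $q(\sigma)\ge0$, then $w(\sigma)=0$ and $y(\sigma)=q(\sigma)$.

The second is *borrowing*. If $q_k(\sigma)<0$, an unshared hypothesis threatens to become the main alternative for agent $k$. The agent then reports lower odds on the truth than its neighbors. Pooling raises its odds and lowers those of the agents who listen to it, who may in turn need to borrow. Problem (8) describes the final balance. Every agent rejects $\mathcal U$ at rate at least $d^\star$, and only agents exactly at this floor borrow. This is the stabilization rule of the divisible sandpile of Levine and Peres [10], with deficits in the role of sand.

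Equation (10) shows that $w$ is itself visible in the beliefs. The fraction inside the logarithm is the reciprocal of the conditional belief that (2) assigns to $\sigma$ when the topic is $\theta_0$. An agent with $w_k(\sigma)>0$ becomes certain of the truth, but its conditional belief on the runner-up does not tend to one.

## V. A Dichotomy for Tied Runners-Up

Ties are common in structured models. For example, with equally spaced Gaussian means, the two hypotheses adjacent to $\theta_0$ have the same divergence. The role of runner-up then passes from one hypothesis to another as the data fluctuate, and we need a time-dependent version of (8).

A *schedule* is a family $\Lambda=(\Lambda_\sigma)_{\sigma\in\Sigma}$ of nonnegative, nondecreasing functions on $[0,1]$ with $\sum_\sigma\Lambda_\sigma(t)=t$. Its *reflection problem* asks for continuous $Y,W:[0,1]\to\mathbb R^K$ such that
$$
\begin{gathered}
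Y(t)=\sum_{\sigma\in\Sigma}\Lambda_\sigma(t)\,q(\sigma)+GW(t)\ge0,\qquad W(0)=0,\\
W_k\text{ is nondecreasing, and constant on every interval where }Y_k>0.
\end{gathered} \tag{11}
$$
By Lemma 5 the solution is unique. We write $\Phi(\Lambda)=Y(1)$.

Let $(B_\sigma)_{\sigma\in\Sigma}$ be a centered Brownian motion whose covariance at time one is that of $(\bar x_1(\sigma))_{\sigma\in\Sigma}$. Under Assumption 5, it defines the random schedule
$$
\Lambda^B_\sigma(t)=\int_0^t\mathbb I\{B_\sigma(t')<B_{\sigma'}(t')\text{ for all }\sigma'\ne\sigma\}\,dt'. \tag{12}
$$

**Theorem 3 (Rates with Tied Runners-Up).** *Let Assumptions 1–5 and (6) hold, with $|\Sigma|\ge2$. Jointly over $\theta\in\mathcal U$,*
$$
R_i(\theta)\Rightarrow f(\theta)+\Phi(\Lambda^B). \tag{13}
$$
*Moreover, the following dichotomy holds.*

- **Equal profiles.** *If $y(\sigma)$ is the same vector $y$ for all $\sigma\in\Sigma$, then $R_i(\theta)\to f(\theta)+y$ almost surely.*
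- **Distinct profiles.** *Otherwise, the limit law in (13) is nondegenerate, and almost surely every vector $f(\theta)+y(\sigma)$ is a limit point of $R_i(\theta)$. In particular, an agent $k$ for which $y_k(\sigma)$ varies with $\sigma$ has no rejection rate for any unshared hypothesis.*

*Proof.* See Appendix D. ∎

**Corollary 1 (Arcsine Law).** *In Theorem 3, suppose that $\Sigma=\{\sigma,\sigma'\}$, $q(\sigma)\ge0$, and $q(\sigma')\ge0$. Then*
$$
R_i(\theta)\Rightarrow f(\theta)+\lambda\,q(\sigma)+(1-\lambda)\,q(\sigma'),
$$
*where $\mathbb P[\lambda\le t]=\frac2\pi\arcsin\sqrt t$ for $t\in[0,1]$.*

*Proof.* Problem (11) is solved by $W=0$. The variable $\lambda=\Lambda^B_\sigma(1)$ is the time that the Brownian motion $B_{\sigma'}-B_\sigma$ spends above zero during $[0,1]$. Lévy's arcsine law [11] gives its distribution. ∎

The evidence separating two runners-up is only of order $\sqrt i$. Its *sign*, however, selects the leakage term, and the sign persists for a positive fraction of the elapsed time. In this way fluctuations of order $\sqrt i$ in the data produce fluctuations of order $i$ in the log-beliefs.

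## VI. Comparison Against Other Schemes

### A. Comparison Against Standalone Learning and Full Sharing

A standalone agent rejects $\theta$ at rate $d_k(\theta)$. Under full sharing the rate is $\bar d(\theta)$ [2], [3]. In both cases the rate exists and involves only the likelihoods of $\theta$ and $\theta_0$.

In regime (6), the rate of an unshared hypothesis also involves a third hypothesis $\sigma$, the ratio $p_0/p_\sigma$, and the Laplacian $G$. Since $y(\sigma)\ge0$, the unshared hypotheses never slow down the overall convergence to the truth. Its exponent is $d^\star$, as it would be under full sharing with $\mathcal U$ removed from the model.

### B. Comparison Against the Bootstrapping Strategy

Theorem 1(a) is the counterpart for (2) of [6, Theorem 1]. The two strategies differ on $\mathcal U$.

**Proposition 1 (Bootstrapping).** *Let Assumptions 1–4 hold, let $\mathcal U\ne\emptyset$, and let the agents use (3). Almost surely, on the event that $1-\mu_{k,i}(\theta_0)$ vanishes exponentially for every $k$, we have $R_i(\theta)\to d(\theta)$ for all $\theta\in\mathcal U$. Consequently, almost surely,*
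$$
\min_k\ \liminf_{i\to\infty}\ -\frac1i\log\big(1-\mu_{k,i}(\theta_0)\big)\le\min_k g_k. \tag{14}
$$

*Proof.* See Appendix E. ∎

For $p_0>0$, the memory-aware strategy replaces the bottleneck $\min_kg_k$ in (14) by the average $\bar g$ in (5), with the same communication load. Exponential learning at all agents under bootstrapping requires *every* agent to distinguish all of $\mathcal U$ from the truth. Under the memory-aware strategy, *one* such agent suffices.

## VII. Illustrative Examples

Both examples are solved exactly. The observations are independent unit-variance Gaussians, with mean $\sqrt{2d_k(\theta)}$ at agent $k$ under hypothesis $\theta$. There is one unshared hypothesis $\vartheta$. All the other hypotheses, including $\theta_0$, are equally likely topics.

**Example 1 (A blind agent).** Fix $n\ge1$, $\varepsilon=1/(2n)$, and $K>4n+1$. Let $\mathcal S=\{\sigma,\chi\}$, with $d_k(\sigma)=1$ and $d_k(\chi)=1+\varepsilon/2$ for all $k$. Agent $0$ has $d_0(\vartheta)=0$, and the others have $d_k(\vartheta)=1+\varepsilon$. Then (6) holds, $q_0(\sigma)=-1$, and $q_k(\sigma)=\varepsilon$ for $k\ne0$.

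Take a ring with weight $1/3$ on oneself and on each neighbor, and let $|k|$ be the distance to agent $0$. Substitution shows that (8) is solved by
$$
(y_k,w_k)=
\begin{cases}
\big(0,\ \tfrac{3\varepsilon}{2}(n-|k|)(n-|k|+1)\big), & |k|\le n,\\
(\varepsilon,\ 0), & |k|>n.
\end{cases}
$$
The agents within distance $n$ reject $\vartheta$ at rate $1$, and all the others keep exactly their standalone rate $1+\varepsilon$. The first group eventually ranks $\vartheta$ above $\chi$ forever, and the second group does the opposite.

Now take $A=\mathbf 1\mathbf 1^\top/K$, which has the same Perron eigenvector. Then $w_0=K/(K-1)$ and $w_k=0$ for $k\ne0$. Every agent $k\ne0$ has rate $1+\varepsilon-1/(K-1)>1+\varepsilon/2$. Only agent $0$ ends up ranking $\vartheta$ above $\chi$.

**Example 2 (Perpetual reversals).** Let $K=2$, with all weights equal to $1/2$. Let $\mathcal S=\{\sigma,\sigma',\chi\}$ and
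$$
d(\sigma)=(2,0),\quad d(\sigma')=(0,2),\quad d(\vartheta)=(2,2),\quad d(\chi)=(\tfrac94,\tfrac94).
$$
Then $d^\star=1$, $q(\sigma)=(\frac12,\frac32)$, and $q(\sigma')=(\frac32,\frac12)$. Corollary 1 gives
$$
R_i(\vartheta)\Rightarrow\big(\tfrac52-\lambda,\ \tfrac32+\lambda\big),
$$
while $R_{k,i}(\chi)\to9/4$ almost surely.

Alone or under full sharing, both agents would eventually rank $\vartheta$ above $\chi$. Under the memory-aware strategy, Theorem 3 shows that each agent almost surely reverses this ranking infinitely often. Moreover,
$$
\mathbb P[\mu_{1,i}(\chi)>\mu_{1,i}(\vartheta)]\to\mathbb P[\lambda<\tfrac14]=\tfrac13,
$$
and the probability that the two agents disagree on the ranking tends to $2/3$.

## VIII. Conclusion

The memory-aware strategy moves evidence about hypotheses that no agent ever mentions. In regime (6) with a unique runner-up, the resulting rates solve an obstacle problem on the graph. With nondegenerate ties, they exist exactly when the obstacle problems of the runners-up give the same profile, and otherwise they are replaced by a Brownian limit law. The leakage coefficient $p_0/(p_0+p_\sigma)$ relies on the topics being iid. We do not treat periodic or Markovian topics, or topics that differ across agents.

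## Appendix A: Preliminary Results

Assumptions 1–4 are in force, and asymptotic statements about random sequences hold almost surely. The standard probabilistic theorems that we use by name can be found in [12].

For a false hypothesis $\theta$, put
$$
r_{k,i}(\theta)=\log\frac{\mu_{k,i}(\theta_0)}{\mu_{k,i}(\theta)},\qquad
\tilde r_{k,i}(\theta)=\log\frac{\psi_{k,i}(\theta_0)}{\psi_{k,i}(\theta)},\qquad
s_i(\theta)=r_0(\theta)+\sum_{j=1}^ix_j(\theta).
$$
Thus $\tilde r_i(\theta)=r_{i-1}(\theta)+x_i(\theta)$, and $s_i(\theta)$ is the standalone log-belief ratio. If $\mathcal U\ne\emptyset$, set $r_{k,i}(\mathcal U)=-\log\sum_{\theta\in\mathcal U}e^{-r_{k,i}(\theta)}$, and define $\tilde r_i(\mathcal U)$ and $s_i(\mathcal U)$ likewise. By the strong law of large numbers, $s_i(\theta)/i\to d(\theta)$ and $s_i(\mathcal U)/i\to g$. Finally, let
$$
z_{k,i}=\log\frac{\psi_{k,i}(\theta_0)}{1-\psi_{k,i}(\theta_0)},\qquad
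e_{k,i}(\theta)=\log\frac{1-\psi_{k,i}(\theta)}{\psi_{k,i}(\theta_0)},\qquad
X_i=\max_\theta\|x_i(\theta)\|.
$$
Note that $0\le e_{k,i}(\theta)\le-\log\psi_{k,i}(\theta_0)$.

**Lemma 1 (Log-Belief Recursion).** *For $\theta\ne\theta_0$,*
$$
r_i(\theta)=\tilde r_i(\theta)-\mathbb I\{\tau_i=\theta\}\,G\big(\tilde r_i(\theta)+e_i(\theta)\big)-\mathbb I\{\tau_i=\theta_0\}\,Gz_i. \tag{15}
$$
*Hence $\bar r_i(\theta)=\bar s_i(\theta)$. With $c_i=-\sum_{j\le i}\mathbb I\{\tau_j=\theta_0\}Gz_j$, we have $\bar c_i=0$ and*
$$
r_i(\theta)=s_i(\theta)+c_i\quad(\theta\in\mathcal U),\qquad r_i(\mathcal U)=s_i(\mathcal U)+c_i. \tag{16}
$$

*Proof.* By (1) and (2), the unnormalized value of $\log\mu_i(\theta)$ is
$$
\begin{cases}
P\log\psi_i(\tau_i), & \theta=\tau_i,\\
\log\psi_i(\theta)-G\log(\mathbf 1-\psi_i(\tau_i)), & \theta\ne\tau_i.
\end{cases} \tag{17}
$$
Subtracting the value at $\theta$ from the value at $\theta_0$ gives (15). The other claims follow by summation and from $v^\top G=0$. ∎

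**Lemma 2 (The Truth Is Never Discarded).** *There is an almost surely finite $\kappa_0$ that bounds $-\log\psi_{k,i}(\theta_0)$ and $-\log\mu_{k,i}(\theta_0)$ for all $k$ and $i$.*

*Proof.* We start as in [5, Lemma 1]. By the arithmetic–geometric mean inequality, the unnormalized pooled beliefs in (1) sum to at most one. Thus (17) gives $v^\top\log\mu_i(\theta_0)\ge v^\top\log\psi_i(\theta_0)$ for every topic. Let $N_i=\prod_k\psi_{k,i}(\theta_0)^{-v_k}$. Using the same mean inequality again,
$$
N_{i+1}\le N_i\prod_k\Big(\sum_\theta\mu_{k,i}(\theta)e^{-x_{k,i+1}(\theta)}\Big)^{v_k}
\le N_i\sum_{k,\theta}v_k\,\mu_{k,i}(\theta)\,e^{-x_{k,i+1}(\theta)}.
$$
Since $\mathbb Ee^{-x_{k,i+1}(\theta)}\le1$, the sequence $N_i$ is a nonnegative supermartingale, and so it is almost surely bounded. Also $\prod_k\mu_{k,i}(\theta_0)^{-v_k}\le N_i$. Every factor in these two products is at least one, which proves the claim. ∎

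It follows that $R_i(\theta)=r_i(\theta)/i+o(1)$. By (16),
$$
R_i(\theta)=d(\theta)-g+\frac{r_i(\mathcal U)}i+o(1)\qquad(\theta\in\mathcal U). \tag{18}
$$

We next introduce a notion of smallness that needs only first moments. Extend the iid sequence $(\xi_i,\tau_i)$ to all $i\in\mathbb Z$. An *envelope* is a sequence $Z_i\ge1$, with $\mathbb EZ_0<\infty$, obtained by applying a fixed measurable function to $(\xi_{i-j},\tau_{i-j})_{j\ge0}$. Envelopes are stationary and ergodic.

A random sequence $F_i$ is *tame* if $\sup_i\|F_i\|/Z_i<\infty$ almost surely for some envelope. The sequence $X_i$ is tame, and so is every almost surely bounded sequence. Tameness is preserved by sums, by fixed delays, and by changing finitely many terms on each sample path.

**Lemma 3 (Tame Sequences).** *Let $F_i$ be tame.*

1. *We have $\sum_i\|F_i\|^2/i^2<\infty$. In particular, $F_i=o(i)$.*
2. *The upper density of $\{j:\|F_j\|>M\}$ tends to zero as $M\to\infty$. For every set $\mathcal J$ of density zero, $\sum_{j\le i,\,j\in\mathcal J}\|F_j\|=o(i)$.*
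3. *If each $F_j$ is a function of $\xi_1,\dots,\xi_j,\tau_1,\dots,\tau_{j-1}$, then $\sum_{j\le i}(\mathbb I\{\tau_j=\theta\}-p_\theta)F_j=o(i)$.*
4. *Fix $\gamma\in(0,1)$ and a word of $\nu$ topics that has positive probability. Let $\gamma_i=\gamma$ if $(\tau_{i-\nu+1},\dots,\tau_i)$ is this word, and $\gamma_i=1$ otherwise. If a nonnegative sequence satisfies $V_i\le\gamma_iV_{i-\nu}+\|F_i\|$ for $i\ge\nu$, then $V_i$ is tame.*

*Proof.* Let $\|F_i\|\le\kappa Z_i$, with $\kappa$ almost surely finite.

1) Since $\mathbb EZ_0<\infty$, both $\sum_i\mathbb P[Z_i>i]$ and $\sum_i i^{-2}\,\mathbb E[Z_i^2\,\mathbb I\{Z_i\le i\}]$ are finite. The Borel–Cantelli lemma gives the claim.

2) By the ergodic theorem, $i^{-1}\sum_{j\le i}Z_j\mathbb I\{Z_j>M\}\to\mathbb E[Z_0\,\mathbb I\{Z_0>M\}]$. This limit vanishes as $M\to\infty$, and both claims follow.

3) Replace $F_j$ by zero whenever $\sum_{l\le j}\|F_l\|^2/l^2>M$. The series $\sum_j(\mathbb I\{\tau_j=\theta\}-p_\theta)F_j/j$ becomes a martingale bounded in $L^2$, so it converges. By part 1, on almost every path the replacement changes nothing once $M$ is large. Now apply Kronecker's lemma.

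4) Iteration gives $V_i\le\max_{j<\nu}V_j+\kappa Z'_i$, where
$$
Z_i'=\sum_{l\ge0}Z_{i-l\nu}\prod_{j=0}^{l-1}\gamma_{i-j\nu}.
$$
The factors of the product involve disjoint blocks of topics after time $i-l\nu$. They are independent of each other and of $Z_{i-l\nu}$. Hence $\mathbb EZ_0'=\mathbb EZ_0/(1-\mathbb E\gamma_0)<\infty$, and $Z'$ is an envelope. ∎

The next lemma is the main stability estimate. Let $\mathcal C$ consist of the elements of $\mathcal S$ together with, if $\mathcal U\neq\emptyset$, the set $\mathcal U$ as one further element. For an array $Q=(Q(C))_{C\in\mathcal C}$ of vectors in $\mathbb R^K$, let
$$
m_k(Q)=\min_{C}Q_k(C),\qquad h(Q)=\min_C\bar Q(C).
$$
Put $Q_i=(r_i(C))_C$, $\tilde Q_i=(\tilde r_i(C))_C$, and $h_i=h(Q_i)$. By Lemma 1,
$$
h_i=\min_C\bar s_i(C),\qquad h_i/i\to\min\{d^\star,\bar g\}. \tag{19}
$$

**Lemma 4 (Stability).** *If $p_0>0$, the sequences $m(Q_i)-h_i\mathbf 1$, $z_i-h_{i-1}\mathbf 1$, and $Gz_i$ are tame. For any $p_0$ and every $\theta\in\mathcal S$, the sequence $r_i(\theta)-\bar r_i(\theta)\mathbf 1$ is tame.*

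*Proof.* Choose $n_0$ and $\delta\in(0,1)$ such that all entries of $P^{n_0}$ are at least $\delta$. Suppose first that $p_0>0$, and define
$$
V(Q)=h(Q)-\min_km_k(Q)\ge0.
$$
This function is 2-Lipschitz. Since $m(Q)\ge(h(Q)-V(Q))\mathbf 1$ and $\bar m(Q)\le h(Q)$,
$$
\|m(Q)-h(Q)\mathbf 1\|\le V(Q)/\min_kv_k. \tag{20}
$$

We compare (15) with piecewise linear maps. For $\theta\in\mathcal S$, let $T_\theta$ replace $Q(\theta)$ by $PQ(\theta)$ and leave the other columns unchanged. Let $T_{\theta_0}$ subtract $Gm(Q)$ from every column, so that $m(T_{\theta_0}Q)=Pm(Q)$. These maps are 3-Lipschitz, preserve every $\bar Q(C)$, and do not decrease the smallest entry of $Q$. Hence they do not increase $V$.

Consider the word in which each $\theta\in\mathcal S$ is repeated $n_0$ times, followed by $\theta_0$ repeated $n_0$ times. Let $\nu$ be its length. We claim that the corresponding composition of maps multiplies $V$ by at most $1-\delta^2$.

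Let $b$ be the smallest entry of $Q$, and write $V=V(Q)$. Every column has average at least $b+V$, so it has an entry at least $b+V$. After the first part of the word, all entries of the columns in $\mathcal S$ are at least $b+\delta V$. The column $\mathcal U$, if present, is unchanged and still has an entry at least $b+V$. Thus some entry of $m$ is at least $b+\delta V$, and all its entries are at least $b$. The last $n_0$ steps multiply $m$ by $P^{n_0}$, which makes every entry at least $b+\delta^2V$. This proves the claim.

We have $\|\tilde Q_i-Q_{i-1}\|\le X_i$. Since $z_{k,i}=-\log\sum_Ce^{-\tilde r_{k,i}(C)}$, we also have
$$
0\le m_k(\tilde Q_i)-z_{k,i}\le\log H. \tag{21}
$$
Together with (15) and $0\le e_{k,i}(\theta)\le\kappa_0$, these bounds give
$$
\|Q_i-T_{\tau_i}Q_{i-1}\|\le3X_i+\kappa_0+\log H.
$$
The right side is tame. By the Lipschitz bounds, so is $Q_i-T_{\tau_i}\cdots T_{\tau_{i-\nu+1}}Q_{i-\nu}$. Lemma 3(4), with $\gamma=1-\delta^2$, now shows that $V(Q_i)$ is tame. By (20), $m(Q_i)-h_i\mathbf 1$ is tame. By (21), $z_i-h_{i-1}\mathbf 1$ is tame, and hence so is $Gz_i$.

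Finally, let $p_0$ be arbitrary and $\theta\in\mathcal S$. The last term of (15) is tame if $p_0>0$ and absent if $p_0=0$. Therefore
$$
r_i(\theta)=P^{\,\mathbb I\{\tau_i=\theta\}}\,r_{i-1}(\theta)+F_i
$$
with $F_i$ tame. The difference between the largest and smallest entries of a vector does not increase under $P$, and it shrinks by a factor $1-\delta$ under $P^{n_0}$. Apply Lemma 3(4) to this difference, with the word consisting of $n_0$ copies of $\theta$. ∎

The last preliminary lemma is deterministic. Problem (11) is a Skorokhod problem of the type studied in [13], with the singular reflection matrix of a closed network [14]. The least-element argument is classical in complementarity theory [15]. We include a proof for completeness.

**Lemma 5 (Obstacle and Reflection Problems).** *Under (6), problems (8) and (11) have unique solutions. The solution of (11) depends continuously on $\Lambda$ in the uniform norm. For the schedule with $\Lambda_\sigma(t)=t$, it equals $(t\,y(\sigma),\,t\,w(\sigma))$.*

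*Proof. Uniqueness.* Let $(Y,W)$ and $(Y',W')$ solve (11), and put $D=W-W'$. Suppose that $\max_kD_k$ reaches a level $b>0$, and let $t>0$ be the first time it does so.

If $D_k(t)=b$, then $W_k(t')<W_k(t)$ for all $t'<t$, which forces $Y_k(t)=0$. Thus $[GD(t)]_k=-Y'_k(t)\le0$, that is, $b\le\sum_\ell a_{\ell k}D_\ell(t)$. Hence $D_\ell(t)=b$ whenever $a_{\ell k}>0$. By irreducibility $D(t)=b\mathbf 1$, so $Y(t)=0$. This contradicts $\bar Y(t)=t(\bar g-d^\star)>0$. Therefore $W\le W'$, and by symmetry $W=W'$.

If $(y,w)$ solves (8), then $(ty,tw)$ solves (11) for $\Lambda_\sigma(t)=t$. So (8) also has at most one solution.

*Existence for (8).* The set $\{w\ge0:w\ge Pw-q(\sigma)\}$ is nonempty, because we can solve $q(\sigma)+Gw=\bar q(\sigma)\mathbf 1$ and add a large constant to $w$. Since $P$ has nonnegative entries, the entrywise infimum of this set belongs to it. If $y_kw_k>0$ at the infimum, we could lower $w_k$ slightly and stay in the set. Hence the infimum solves (8).

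*Existence for (11).* Call a nonnegative, nondecreasing function $W$ *feasible* if the corresponding $Y$ is nonnegative. Continuity is not required. The function $\sum_\sigma\Lambda_\sigma w(\sigma)$ is feasible. As above, the pointwise infimum $W$ of all feasible functions is feasible, and $W(0)=0$.

Fix $t'$. The function that equals $W$ up to $t'$, and equals
$$
W(t')+\sum_\sigma\big(\Lambda_\sigma(t)-\Lambda_\sigma(t')\big)w(\sigma)
$$
for $t>t'$, is feasible. Hence $W$ is Lipschitz, with constant $\max_\sigma\|w(\sigma)\|$.

Suppose that $Y_k\ge\varepsilon>0$ on $[t',t]$ and $W_k(t)>W_k(t')$. Replacing $W_k$ on this interval by $\max\{W_k(t'),W_k-\varepsilon\}$ gives a smaller feasible function, which is impossible. Thus $W$ solves (11).

*Continuity.* The solutions are uniformly Lipschitz. A uniform limit of solutions, along a convergent sequence of schedules, solves (11) for the limiting schedule. Continuity follows from the Arzelà–Ascoli theorem and uniqueness. ∎

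## Appendix B: Proof of Theorem 1

For $\theta\in\mathcal S$, Lemmas 1, 3(1), and 4 give $r_i(\theta)=\bar s_i(\theta)\mathbf 1+o(i)$. This proves (a). If $p_0=0$, then $c_i=0$ in (16), which proves (b).

Let $p_0>0$. Lemma 4 and (19) give $m_k(Q_i)/i\to\min\{d^\star,\bar g\}$. The log-odds $\log[\mu_{k,i}(\theta_0)/(1-\mu_{k,i}(\theta_0))]$ differ from $m_k(Q_i)$ by at most $\log H$. With Lemma 2, this proves (c).

If also $\bar g\le d^\star$, then $r_{k,i}(\mathcal U)\ge m_k(Q_i)=i\bar g+o(i)$ for every $k$. On the other hand, $\bar r_i(\mathcal U)=\bar s_i(\mathcal U)=i\bar g+o(i)$. Since $v>0$, we get $r_i(\mathcal U)/i\to\bar g\mathbf 1$, and (d) follows from (18). ∎

## Appendix C: Proof of Theorem 2

We prove a pathwise statement that also covers ties. Define the *leader* $\sigma_j$ as the minimizer of $\bar s_{j-1}(\sigma)$ over $\sigma\in\Sigma$, with ties broken in a fixed order. It depends only on the data before time $j$. Put
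$$
\Lambda^n_\sigma(t)=\int_0^t\mathbb I\{\sigma_{\lceil nt'\rceil}=\sigma\}\,dt',
$$
and let $(Y^n,W^n)$ solve (11) for the schedule $\Lambda^n$. Define also
$$
u_j=\tilde r_j(\sigma_j)-z_j,\qquad
\omega_i=\sum_{j\le i}\frac{p_0\,p_{\sigma_j}}{p_0+p_{\sigma_j}}\,u_j,\qquad
\zeta_i=r_i(\mathcal U)-i\,d^\star\mathbf 1.
$$
Note that $u_{k,j}=\log[(1-\psi_{k,j}(\theta_0))/\psi_{k,j}(\sigma_j)]\ge0$.

**Lemma 6 (Pathwise Approximation).** *Let (6) hold, and suppose that $|\Sigma|=1$ or that Assumption 5 holds. Almost surely,*
$$
\zeta_n/n-Y^n(1)\to0,\qquad\omega_n/n-W^n(1)\to0.
$$

*Proof.* By (6) and (19), $h_{j-1}=\bar r_{j-1}(\sigma_j)$ for all large $j$. Lemma 4 then shows that $u_j$ is tame. It also gives $z_{k,j}/j\to d^\star>0$. Hence $\psi_{k,j}(\theta_0)\to1$, and $e_j(\theta)\to0$ for every false $\theta$.

*Step 1: The leader rarely changes.* Let $\Gamma_j$ be the minimum of $|\bar s_{j-1}(\sigma)-\bar s_{j-1}(\sigma')|$ over distinct $\sigma,\sigma'\in\Sigma$, with $\Gamma_j=\infty$ if $|\Sigma|=1$. Under Assumption 5, each difference is a random walk whose increments have mean zero and are not almost surely zero.

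We use the Kolmogorov–Rogozin inequality [16, Ch. III]: a sum of $j$ iid nonconstant real variables lies in any given interval of fixed length with probability $O(j^{-1/2})$. It gives $\sum_j\mathbb P[\Gamma_j\le M]/j<\infty$. By Kronecker's lemma, $\{j:\Gamma_j\le M\}$ has density zero for every $M$. By Lemma 3(2),
$$
\{j:\Gamma_j\le F_j\}\text{ has density zero for every tame scalar sequence }F_j. \tag{22}
$$
If $\sigma_{j+1}\ne\sigma_j$, then $\Gamma_j\le2X_j$. The changes of leader therefore have density zero.

*Step 2: Balance equation.* Fix $\sigma\in\Sigma$. Let $J_i=\{j\le i:\sigma_j=\sigma\}$ and $\eta_j=r_j(\sigma)-\bar r_j(\sigma)\mathbf 1$. For $j\in J_i$, (15) gives
$$
\eta_j-\eta_{j-1}=x_j(\sigma)-\bar x_j(\sigma)\mathbf 1-\mathbb I\{\tau_j=\sigma\}\,G\big(z_j+u_j+e_j(\sigma)\big)-\mathbb I\{\tau_j=\theta_0\}\,Gz_j.
$$
We sum over $J_i$ and treat the terms separately.

- The left side telescopes. Its sum has norm at most $\|\eta_0\|+\|\eta_i\|+\sum_{j<i:\,\sigma_{j+1}\ne\sigma_j}\|\eta_j\|$. This is $o(i)$ by Step 1 and Lemmas 3 and 4.
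- We have $\sum_{j\in J_i}(x_j(\sigma)-d(\sigma))=o(i)$. To see this, split $x_j(\sigma)$ according to whether $X_j\le M$, and center both parts. Since $\sigma_j$ depends only on earlier data, the bounded part gives a martingale with bounded increments, which is $o(i)$. By the strong law, the other part contributes at most $2i\,\mathbb E[X_1\mathbb I\{X_1>M\}]+o(i)$. Let $M\to\infty$.
- The terms containing $e_j(\sigma)$ contribute $o(i)$. In the remaining terms, Lemma 3(3) lets us replace the topic indicators by their probabilities.

We obtain
$$
(p_0+p_\sigma)\sum_{j\in J_i}Gz_j=|J_i|\big(d(\sigma)-d^\star\mathbf 1\big)-p_\sigma\sum_{j\in J_i}Gu_j+o(i).
$$
Multiply by $-p_0/(p_0+p_\sigma)$ and sum over $\sigma\in\Sigma$. The left side becomes $-p_0\sum_{j\le i}Gz_j$, which equals $c_i+o(i)$ by Lemma 3(3). With (7) and (16), this yields
$$
\zeta_i=\sum_{j\le i}q(\sigma_j)+G\omega_i+o(i). \tag{23}
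$$
Furthermore, $r_{k,i}(\mathcal U)\ge m_k(Q_i)=i\,d^\star+o(i)$, so
$$
\liminf_{i\to\infty}\zeta_{k,i}/i\ge0. \tag{24}
$$

*Step 3: Complementarity.* We show that, for every $k$ and $\varepsilon>0$,
$$
\sum_{j\le i}u_{k,j}\,\mathbb I\{\zeta_{k,j}\ge\varepsilon j\}=o(i). \tag{25}
$$
By definition,
$$
e^{u_{k,j}}-1=\sum_{C\in\mathcal C,\ C\ne\sigma_j}\exp\big(\tilde r_{k,j}(\sigma_j)-\tilde r_{k,j}(C)\big),
$$
and $\tilde r_{k,j}(\sigma_j)=j\,d^\star+o(j)$. There are three kinds of terms.

- For $C\in\mathcal S\setminus\Sigma$, the term tends to zero by Theorem 1(a).
- For $C=\mathcal U$, the term tends to zero along the indices with $\zeta_{k,j}\ge\varepsilon j$, because $\|\tilde r_j(\mathcal U)-r_j(\mathcal U)\|\le\|Gz_j\|=o(j)$.
- For $C\in\Sigma\setminus\{\sigma_j\}$, Lemma 4 bounds the exponent by $F_j-\Gamma_j$ with $F_j$ tame. By (22), for every $M$ the term is at most $e^{-M}$ outside a set of density zero.

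Hence, for every $b>0$, the set $\{j:\zeta_{k,j}\ge\varepsilon j,\ u_{k,j}>b\}$ has density zero. Since $u_j$ is tame, Lemma 3(2) bounds the sum in (25) by $bi+o(i)$. Letting $b\to0$ proves (25).

*Step 4: Passage to the limit.* Fix a sample path on which the preceding statements hold, and take any sequence of integers $n\to\infty$. Let $\|u_j\|\le\kappa Z_j$. For $0\le t'<t\le1$, the ergodic theorem gives
$$
\limsup_n\ \frac1n\big\|\omega_{\lfloor nt\rfloor}-\omega_{\lfloor nt'\rfloor}\big\|\le\kappa\,\mathbb E[Z_0]\,(t-t').
$$
By the theorems of Arzelà–Ascoli and Helly, we can pass to a subsequence along which $\Lambda^n\to\Lambda$ uniformly and $\omega_{\lfloor nt\rfloor}/n\to W(t)$ for every $t$. The function $W$ is nondecreasing and Lipschitz, with $W(0)=0$. The second convergence is also uniform, since the functions are monotone and the limit is continuous.

By (23) and (24), uniformly in $t$,
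$$
\zeta_{\lfloor nt\rfloor}/n\to Y(t)=\sum_\sigma\Lambda_\sigma(t)q(\sigma)+GW(t)\ge0.
$$
Suppose that $Y_k\ge2\varepsilon$ on $[t',t]$. For large $n$, we then have $\zeta_{k,j}\ge\varepsilon n\ge\varepsilon j$ whenever $nt'<j\le nt$. By (25), $W_k(t)=W_k(t')$.

Thus $(Y,W)$ solves (11) for $\Lambda$. By Lemma 5, $(Y^n,W^n)\to(Y,W)$ along the same subsequence. The original sequence was arbitrary, so the lemma follows. ∎

Combining Lemma 6 with (18), we have almost surely
$$
R_n(\theta)=f(\theta)+\Phi(\Lambda^n)+o(1)\qquad(\theta\in\mathcal U). \tag{26}
$$
If $\Sigma=\{\sigma\}$, then $Y^n(1)=y(\sigma)$ and $W^n(1)=w(\sigma)$ for every $n$. Equation (26) gives (9), and the second limit in Lemma 6 gives (10). ∎

## Appendix D: Proof of Theorem 3

*Limit law.* The walks $\bar s_j(\sigma)$, $\sigma\in\Sigma$, have the common drift $d^\star$. By Donsker's theorem,
$$
\Big(n^{-1/2}\big(\bar s_{\lfloor nt\rfloor}(\sigma)-\lfloor nt\rfloor d^\star\big)\Big)_{\sigma\in\Sigma}\Rightarrow B.
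$$
For almost every $t$, the leader $\sigma_{\lceil nt\rceil}$ is a minimizing coordinate of the process on the left.

Each $B_\sigma-B_{\sigma'}$ with $\sigma\neq\sigma'$ is a nondegenerate Brownian motion. So, almost surely, $B$ has a unique minimal coordinate at almost every time. At such a path, dominated convergence shows that the map from paths to schedules is continuous in the uniform norm. Therefore $\Lambda^n\Rightarrow\Lambda^B$. Since $\Phi$ is continuous, (26) gives (13).

*Equal profiles.* Suppose that $y(\sigma)=y$ for all $\sigma$. For any schedule, the pair $Y(t)=ty$ and $W(t)=\sum_\sigma\Lambda_\sigma(t)w(\sigma)$ solves (11), because $w_k(\sigma)=0$ for every $\sigma$ whenever $y_k>0$. Thus $\Phi\equiv y$, and (26) gives almost-sure convergence.

*Distinct profiles.* Fix $\sigma\in\Sigma$ and $\varepsilon\in(0,1)$, and let $\Xi$ be the covariance matrix of $B(1)$. By Assumption 5, the variable $\bar x_1(\sigma)-d^\star$ lies outside the convex hull of the variables $\bar x_1(\sigma')-d^\star$, $\sigma'\ne\sigma$. Strict separation, in the finite-dimensional subspace of $L^2$ spanned by all these variables, gives a vector $\alpha$ with
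$$
[\Xi\alpha]_\sigma<[\Xi\alpha]_{\sigma'}\qquad\text{for all }\sigma'\ne\sigma.
$$
The path $t\mapsto t\,\Xi\alpha$ lies in the support of $B$. Every path close enough to it has $\sigma$ as its unique minimal coordinate on $[\varepsilon/2,1]$. Hence
$$
\mathbb P[\Lambda^B_\sigma(1)>1-\varepsilon]>0. \tag{27}
$$

Any sequence of schedules with $\Lambda_\sigma(1)\to1$ converges uniformly to the schedule with $\Lambda_\sigma(t)=t$. Along such a sequence, $\Phi(\Lambda)\to y(\sigma)$. By (27), every $y(\sigma)$ thus belongs to the support of $\Phi(\Lambda^B)$, and the limit law is nondegenerate.

Weak convergence and (27) also give $\liminf_n\mathbb P[\Lambda^n_\sigma(1)>1-\varepsilon]>0$. By Fatou's lemma, the event
$$
\Big\{\limsup_n\Lambda^n_\sigma(1)\ge1-\varepsilon\Big\}
$$
has positive probability. A finite permutation of the observation vectors changes only finitely many leaders, and so leaves this event unchanged. By the Hewitt–Savage zero–one law, the event has probability one.

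Letting $\varepsilon\to0$, we find that almost surely $\Lambda^n_\sigma(1)\to1$ along a subsequence. Along it, (26) gives $R_n(\theta)\to f(\theta)+y(\sigma)$. ∎

## Appendix E: Proof of Proposition 1

We keep the notation of Appendix A. Under (3), up to a normalization common to all hypotheses, $\log\mu_i(\theta)$ equals $P\log\psi_i(\theta)$ for $\theta=\tau_i$ and $\log\psi_i(\theta)$ otherwise. Hence, for $\theta\in\mathcal U$,
$$
r_i(\theta)=s_i(\theta)-\sum_{j\le i}\mathbb I\{\tau_j=\theta_0\}\,G\log\psi_j(\theta_0).
$$
On the event in the statement, $\liminf_i r_{k,i}(\theta')/i>0$ for every $k$ and every false $\theta'$. Since $X_j=o(j)$, it follows that $\psi_{k,j}(\theta_0)\to1$. The sum above is then $o(i)$, so $R_i(\theta)\to d(\theta)$. This implies (14) on the event, because $1-\mu_{k,i}(\theta_0)\ge\mu_{k,i}(\theta)$. Outside the event, the left side of (14) is zero. ∎
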